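\documentclass{elsarticle}
\usepackage{amsfonts,amsthm,amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathscr{X}_{\alpha}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}
\begin{frontmatter}
\title{Pontryagin maximum principle for fractional and weakly singular Volterra delay equations under sharp integrability of the Lipschitz bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which time-dependent Lipschitz bounds guarantee the Pontryagin maximum principle for Caputo and Volterra equations of order $\alpha\in(0,1)$ on $[0,T]$ with a constant delay $h<T$. For continuous data that are differentiable in the state along the optimal pair, we prove the principle whenever a scalar linear equation formed from these bounds has a suitably integrable solution. States and controls may be unbounded, and finitely many integral constraints are allowed. Conversely, any bounds that violate this condition are obeyed by a uniquely solvable problem whose optimal control violates the principle. In particular, for costs that are Lipschitz in the state, an $L^{a}$ bound for the present state and an $L^{q}$ bound for the delayed state always suffice if and only if $a\ge 1/\alpha$, $q\ge q_m$ and $(a,q)\ne(1/\alpha,q_m)$. Here $q_m=m/(1+(m-1)\alpha)$ and $m=\lceil T/h\rceil-1$. Examples are given in the last section.
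\end{abstract}
\end{frontmatter}

\section{INTRODUCTION}

The Pontryagin maximum principle is the basic necessary condition of optimal control. For ordinary differential equations it needs very little regularity in time: an integrable Lipschitz bound near the optimal trajectory is enough \cite{Cl}.

Fractional differential equations and weakly singular Volterra equations describe systems with memory, and a delay accounts for a finite reaction time. For these equations a singularity of the Lipschitz bound interacts with the singularity of the kernel, and the delay carries the effect to later times. The usual remedy is to take the bound in $L^{q}$ with $q>1/\alpha$. This article finds the exact condition that should replace this requirement.

We consider two state equations. The first is the Caputo equation
\begin{equation}\label{cap}
\begin{cases}
{}^{C}D^{\alpha}y(t)=f(t,y(t),y(t-h),u(t)), & \text{a.e. } t\in[0,T],\\
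y(t)=0, & -h\le t\le 0,
\end{cases}
\end{equation}
where $0<\alpha<1$ and $0<h<T$. The second, which contains the first, is the Volterra equation
\begin{equation}\label{vol}
\begin{cases}
\displaystyle y(t)=\eta(t)+\frac1{\Gamma(\alpha)}\int_0^t\frac{f(t,s,y(s),y(s-h),u(s))}{(t-s)^{1-\alpha}}\,ds, & \text{a.e. } t\in[0,T],\\
y(t)=0, & -h\le t\le 0.
\end{cases}
\end{equation}
The state lies in $\R^n$ and the control in a separable metric space $U$. The payoff, as well as any constraints, is expressed through
\begin{equation}\label{cost}
J(y,u)=\int_0^T g(t,y(t),y(t-h),u(t))\,dt .
\end{equation}

Gasimov, Asadzade and Mahmudov \cite{GAM} proved the maximum principle for both equations, extending the theorem of Lin and Yong \cite{LY} for equations without delay. They take controls in $L^p$ with $p>1/\alpha$. Their generator is continuous in $t$ and globally Lipschitz in $(y,y_h,u)$, with a bound in $L^{q}$ for some $q>p/(p\alpha-1)>1/\alpha$.

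Let $L$ and $M$ bound the increments of $f$ in the present and in the delayed state, and let $G\ge1$ bound those of $g$. We impose these bounds only for the optimal control and only in a tube around the optimal state. Let $w_\tau$ be the least $[0,\infty]$-valued solution of
\[
w(t)=1+\frac1{\Gamma(\alpha)}\int_\tau^t\frac{L(s)w(s)+M(s)w(s-h)}{(t-s)^{1-\alpha}}\,ds\quad(t\ge\tau),\qquad w(t)=0\quad(t<\tau).
\]
Our \emph{gauge condition} is that $\int_0^TGw_\tau\,dt<\infty$ for every $\tau\in(0,T)$. The results are as follows.

\begin{enumerate}
\item The gauge condition implies the maximum principle (Theorems \ref{main} and \ref{caputo}). We assume that the data are continuous in $(y,y_h,u)$, have a continuous majorant independent of the outer time variable, and are differentiable in the state along the optimal pair. We need no restriction on $p$, no Lipschitz condition in $u$, no continuity in time and no uniqueness of states.

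\item The condition cannot be weakened (Theorem \ref{converse}). For \emph{every} triple $(L,M,G)$ that violates it, there is a scalar Caputo problem with these Lipschitz bounds in which the maximum principle is false. Its data are bounded and $C^1$ in the state, and each control has exactly one state.

\item For bounded $G$ the condition can be made explicit (Theorem \ref{explicit}). Put
\begin{equation}\label{qm}
m=\lceil T/h\rceil-1,\qquad q_m=\frac{m}{1+(m-1)\alpha}\in\Big[1,\frac1\alpha\Big).
\end{equation}
When $M\in L^q$ for some $q>q_m$, it is enough that $\int_0^T\min\{L,\kappa\}^{1/\alpha}dt=o(\log\kappa)$ as $\kappa\to\infty$. This covers $L^{1/\alpha}$ and some functions outside weak $L^{1/\alpha}$, and no larger class that is invariant under rearrangements and positive multiples will do. When $L\in L^a$ for some $a>1/\alpha$, the largest rearrangement-invariant class for $M$ is the Lorentz space $L^{q_m,m}$. Thus the sharp exponent for the delayed term depends on the number of delay steps.
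\end{enumerate}
Corollary \ref{lebesgue} lists all admissible pairs of Lebesgue exponents, and Corollary \ref{growth} treats superlinear generators along unbounded states.

Earlier maximum principles for fractional equations include \cite{Ka,BB}. Moon \cite{Mo} added terminal and pointwise state constraints to the undelayed Volterra problem, with the same integrability of the Lipschitz bound as in \cite{GAM}. Delays and second-order conditions are studied in \cite{GM1,GM2,YM}, and stochastic equations with singular kernels in \cite{Ha}. Pointwise state constraints and second-order conditions are not treated here. Several of our tools have classical sources. Spike variations spread over the whole interval are used in \cite{LiY,LY}. The idea of requiring regularity only for the reference control is due to {\L}ojasiewicz and was developed by Sussmann \cite{Su} for ordinary differential equations. The word gauge comes from Schr\"odinger theory \cite{CZ}, and perturbation series of fractional integrals are estimated in \cite{BJS}.

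\section{Preliminaries}

We write $L^p=L^p(0,T)$, $L^{p+}=\bigcup_{r>p}L^r$, $\Delta=\{(t,s):0\le s<t\le T\}$, $a\wedge b=\min\{a,b\}$ and $a^+=\max\{a,0\}$. The measure of a set $E$ is $|E|$ and its indicator is $1_E$. Matrices carry the operator norm. Unless stated otherwise, functions on $[0,T]$ are extended by zero, and $x_h(s)=x(s-h)$. A function is identified with the operator of multiplication by it. Positive operators act on all measurable $[0,\infty]$-valued functions, with $0\cdot\infty=0$.

\begin{definition}[\cite{SKM}]
Let $k(t)=t^{\alpha-1}/\Gamma(\alpha)$. The fractional integrals of order $\alpha$ are
\[
Kx(t)=I^\alpha_{0+}x(t)=\int_0^tk(t-s)x(s)\,ds,\qquad K^*x(s)=I^\alpha_{T-}x(s)=\int_s^Tk(t-s)x(t)\,dt .
\]
The Caputo derivative and the right Riemann--Liouville derivative are
\[
{}^CD^\alpha x=\frac d{dt}I^{1-\alpha}_{0+}(x-x(0)),\qquad D^\alpha_{T-}x=-\frac d{dt}I^{1-\alpha}_{T-}x .
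\]
\end{definition}

\begin{definition}
Let $L,M:[0,T]\to[0,\infty)$ and $G:[0,T]\to[1,\infty)$ be measurable. Put $\cM x=Mx_h$ and $Bx=Lx+\cM x$. The \emph{gauge} of $(L,M)$ at $\tau\in[0,T)$ is
\[
w_\tau=\sum_{j=0}^\infty(KB)^j1_{[\tau,T]} .
\]
The triple $(L,M,G)$ satisfies the \emph{gauge condition} if
\begin{equation}\label{gauge}
\int_0^TG(t)w_\tau(t)\,dt<\infty\qquad\text{for every }\tau\in(0,T).
\end{equation}
\end{definition}

The gauge vanishes on $[0,\tau)$ and satisfies $w_\tau=1_{[\tau,T]}+KBw_\tau$. It lies below every $x\ge0$ with $x\ge 1_{[\tau,T]}+KBx$. It decreases with $\tau$, increases with $(L,M)$, and commutes with increasing limits of $(L,M)$.

If $\|L\|_\infty+\|M\|_\infty\le c$, induction gives $(KB)^j1\le(ct^\alpha)^j/\Gamma(j\alpha+1)$. So for bounded coefficients the gauge is bounded, and for bounded $x,\phi\ge0$,
\begin{equation}\label{comp}
x\le\phi+KBx\quad\Longrightarrow\quad x\le\sum_{j\ge0}(KB)^j\phi .
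\end{equation}

For general coefficients let $R=\sum_{j\ge0}(KL)^jK$. Expand $(KL+K\cM)^j$ and group the terms by the number of factors $\cM$. Terms with more than $m$ such factors vanish a.e., because $(m+1)h\ge T$. Hence
\begin{equation}\label{steps}
w_0=\sum_{i=0}^m(R\cM)^i(1+RL),\qquad \sum_{j\ge0}(KB)^jK=\sum_{i=0}^m(R\cM)^iR ,
\end{equation}
where $1+RL$ denotes the function $1+R(L)$.

\begin{definition}
The class $\X$ consists of the measurable functions $L:[0,T]\to[0,\infty)$ such that
\[
\int_0^T(L\wedge\kappa)^{1/\alpha}\,dt=o(\log\kappa),\qquad\kappa\to\infty .
\]
For $1\le p,r<\infty$, the Lorentz space $L^{p,r}$ consists of the functions $x$ with $\int_0^T\big(t^{1/p}x^{\downarrow}(t)\big)^r\,dt/t<\infty$, where $x^\downarrow$ is the nonincreasing rearrangement of $|x|$.
\end{definition}

The first condition is of the type met in the grand Lebesgue spaces of Iwaniec and Sbordone \cite{IS}. The class $\X$ contains the nonnegative functions of $L^{1/\alpha}$ and is closed under sums, positive multiples and shifts. If $L\in\X$, then
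\begin{equation}\label{tail}
|\{L>2^j\}|\le C(1+j)2^{-j/\alpha},\qquad j\ge0,
\end{equation}
so $L\in L^a$ for all $a<1/\alpha$. Recall also that $L^p=L^{p,p}\subset L^{p,r}$ for $r\ge p$.

\begin{lemma}[Hardy--Littlewood and O'Neil; see \cite{ON}]\label{oneil}
If $1<a<1/\alpha$, $1/b=1/a-\alpha$ and $1\le r<\infty$, then $K$ is bounded from $L^{a,r}$ to $L^{b,r}$, and from $L^a$ to $L^b$. If $1/a=1/a_1+1/a_2\le1$ and $1/r=1/r_1+1/r_2\le1$, then the product of a function in $L^{a_1,r_1}$ and a function in $L^{a_2,r_2}$ belongs to $L^{a,r}$.
\end{lemma}

The next lemma takes the place of the singular Gronwall inequality. Part (i) uses the familiar subdivision into intervals on which a critical norm is small. Part (iii) is the kernel iteration of Lin and Yong \cite{LY}.

\begin{lemma}\label{gron}
\begin{enumerate}
\item[(i)] Let $1/(1-\alpha)<p<\infty$. If $V\in L^{1/\alpha}$ and $x,\phi\in L^p$ are nonnegative and $x\le\phi+K(Vx)$, then $\|x\|_p\le2\exp\big(C\int_0^TV^{1/\alpha}\big)\|\phi\|_p$, with $C$ independent of $V,x,\phi$.
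\item[(ii)] If $L\in\X$, then $R$ is bounded from $L^a$ to $L^b$ whenever $1<a\le\infty$, $1\le b<\infty$ and $1/b>1/a-\alpha$.
\item[(iii)] If $L\in L^{\frac1\alpha+}$, then $R\phi\le CK\phi$ for all $\phi\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $c$ be the norm of $K$ from $L^{p/(1+\alpha p)}$ to $L^p$. Choose $0=t_0<\dots<t_N=T$ with $c\|V\|_{L^{1/\alpha}(t_{i-1},t_i)}\le\frac12$ and $N\le1+(2c)^{1/\alpha}\int_0^TV^{1/\alpha}$. For $X_i=\|x\|_{L^p(0,t_i)}$, H\"older's inequality gives $X_i\le\|\phi\|_p+\frac12\sum_{l=1}^iX_l$. By induction $X_i\le2^i\|\phi\|_p$.

(ii) Let $R_j$ be the operator $R$ formed with $L\wedge2^j$. Apply (i) to $x=R_j\phi$ for bounded $\phi\ge0$, and use monotone convergence. Since $L\in\X$, we get
\begin{equation}\label{Rj}
\|R_j\|_{L^a\to L^b}\le2^{o(j)}\qquad\text{if }1<a<1/\alpha,\quad 1/b=1/a-\alpha .
\end{equation}
Put $V_j=L\wedge2^{j+1}-L\wedge2^j$, so that $0\le V_j\le2^j1_{\{L>2^j\}}$. Expanding $R_{j+1}$ and locating the rightmost factor $V_j$ gives
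\[
R_{j+1}=R_j+R_{j+1}V_jR_j .
\]
Fix $1<a<1/\alpha$ and $0<\theta<1-1/a$. By \eqref{tail}, $\|V_j\|_{1/(\alpha+\theta)}\le2^{-j\theta/\alpha+o(j)}$. Two applications of \eqref{Rj} and H\"older's inequality yield
\[
\|R_{j+1}V_jR_j\|_{L^a\to L^b}\le2^{-j\theta/\alpha+o(j)},\qquad 1/b=1/a+\theta-\alpha .
\]
These norms are summable and $R_j\phi\uparrow R\phi$ for $\phi\ge0$. So $R:L^a\to L^b$ is bounded. Since $\theta$ can be arbitrarily small, the remaining exponents follow from the inclusions between Lebesgue spaces.

(iii) Let $L\in L^q$ with $1/\alpha<q<\infty$, and put $\gamma=\alpha-1/q$ and $q'=q/(q-1)$. By induction and H\"older's inequality, the kernel of $(KL)^jK$ is at most $c_j(t-s)^{\alpha-1+j\gamma}$, where
\[
c_0=1/\Gamma(\alpha),\qquad c_{j+1}=c_j\|L\|_q\,\mathrm{Beta}\big(\gamma q',(j+1)\gamma q'\big)^{1/q'} .
\]
The Beta factor tends to zero, so $\sum_jc_jT^{j\gamma}<\infty$.
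\end{proof}

The following lemma shows that a failure of \eqref{gauge} can be detected on sets of arbitrarily small measure. It is the key to the converse theorem.

\begin{lemma}\label{local}
Suppose that $\int_0^TGw_\tau\,dt=\infty$ for some $\tau\in(0,T)$. For measurable $A\subset[0,T]$ let $w^A$ be the gauge of $(L1_A,M1_A)$ at $\tau$. Then for every $\sigma>0$ there is a set $A$ with $|A|\le\sigma$ and $\int_AGw^A\,dt>1$.
\end{lemma}

\begin{proof}
Assume that this fails for some $\sigma$. Cover $[0,T]$ by $N$ intervals $I$ of length at most $\sigma/2$. Since $w^A\le w^{A\cup I}$,
\begin{equation}\label{smallA}
\int_0^TGw^A\,dt\le N\qquad\text{whenever }|A|\le\sigma/2 .
\end{equation}
In particular, $G$ is integrable on $[\tau,T]$. Choose $\Lambda$ with $|\{L+M>\Lambda\}|\le\sigma/4$, and then $\gamma>0$ with $8N\Lambda\gamma^{-\alpha}\le\sigma/2$.

Let $B_\kappa$ and $w$ be the operator $B$ and the gauge at $\tau$ of the bounded pair $(L\wedge\kappa,M\wedge\kappa)$. Put
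\[
z(t)=e^{-\gamma t}w(t),\qquad S=\int_0^TGz\,dt\in(0,\infty),\qquad \vartheta=8S/\sigma,
\]
and let $A\subset[0,T]$ be the union of $\{L+M>\Lambda\}$, $\{z>\vartheta\}$ and $\{z_h>\vartheta\}$. As $G\ge1$, Chebyshev's inequality gives $|A|\le\sigma/2$. Outside $A$ we have $B_\kappa w(s)\le\Lambda\vartheta e^{\gamma s}1_{[\tau,T]}(s)$. Moreover $K(e^{\gamma\cdot})(t)\le\gamma^{-\alpha}e^{\gamma t}$, and $e^{-\gamma t}w(s)\le z(s)$ for $s\le t$. The equation for $w$ therefore implies
\[
z\le(1+\Lambda\vartheta\gamma^{-\alpha})1_{[\tau,T]}+K(1_AB_\kappa z).
\]
By \eqref{comp}, $z\le(1+\Lambda\vartheta\gamma^{-\alpha})w^A$. Now \eqref{smallA} gives $S\le N+S/2$. Thus $\int_0^TGw\,dt\le2Ne^{\gamma T}$ for every $\kappa$. Letting $\kappa\to\infty$ contradicts the hypothesis.
\end{proof}

Let $L^1_G$ be the space of $\R^n$-valued functions with finite norm $\|x\|_G=\int_0^TG|x|\,dt$. We finish with a standard compactness property of Urysohn operators (compare \cite{KZ}).

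\begin{lemma}\label{compact}
Let $Q$ be a compact metric space. Let $P:\Delta\times Q\to\R^n$ be measurable in $(t,s)$ and continuous in $q$, with $\iint_\Delta G(t)\max_q|P(t,s,q)|\,ds\,dt<\infty$. Consider the map that sends a measurable $q:[0,T]\to Q$ to the function $t\mapsto\int_0^tP(t,s,q(s))\,ds$ in $L^1_G$. This map is continuous for convergence in measure, and its range is relatively compact.
\end{lemma}

\begin{proof}
Continuity follows from dominated convergence. Extended by zero, $G(t)P(t,s,\cdot)$ belongs to $L^1([0,T]^2;C(Q;\R^n))$. It is therefore a limit of finite sums of terms $1_I(t)1_{I'}(s)c(q)$, with intervals $I,I'$ and continuous $c$. The operator defined by such a sum has bounded finite-dimensional range, and the approximation is uniform in $q(\cdot)$. So the range is totally bounded.
\end{proof}

\section{Main results}

Let $U$ be a separable metric space. Let $\mathcal U$ be a set of measurable controls $[0,T]\to U$ that is closed under replacing a control by a constant on a measurable set. The classes $U^p[0,T]$ of \cite{GAM} have this property for every $p\ge1$. So do the class of bounded measurable controls and the class of all measurable controls.

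\subsection{Maximum principle for the delayed Volterra equation}

Let $\eta$ be measurable. We allow $g$ to be vector-valued.

\medskip
\noindent(H1): The maps $f:\Delta\times\R^n\times\R^n\times U\to\R^n$ and $g:[0,T]\times\R^n\times\R^n\times U\to\R^d$ are measurable in the time variables and continuous in $(y,y_h,u)$. There is a real-valued function $b$, measurable in $s$ and continuous in $(y,y_h,u)$, such that
\[
|f(t,s,y,y_h,u)|+|g(s,y,y_h,u)|\le b(s,y,y_h,u).
\]

No integrability is required of $b$. A pair $(y,u)$, with $y$ measurable and $u\in\mathcal U$, is \emph{admissible} if \eqref{vol} holds for a.e.\ $t$ with an absolutely convergent integral and the integrand in \eqref{cost} is integrable. Let $\varphi=(\varphi_0,\dots,\varphi_l)\in C^1(\R^d;\R^{l+1})$ and $0\le l_1\le l$.

\medskip
\noindent\textbf{Problem (P).} Minimize $\varphi_0(J(y,u))$ over the admissible pairs such that
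\[
\varphi_i(J(y,u))\le0\quad(1\le i\le l_1),\qquad\varphi_i(J(y,u))=0\quad(l_1<i\le l).
\]

The \emph{unconstrained problem} is the case $d=1$, $l=0$, $\varphi_0(J)=J$. Let $(y^*,u^*)$ be an optimal pair and $J^*=J(y^*,u^*)$. We abbreviate
\[
f[t,s;\xi,\zeta,v]=f(t,s,y^*(s)+\xi,y^*(s-h)+\zeta,v),\qquad f[t,s;\xi,\zeta]=f[t,s;\xi,\zeta,u^*(s)],
\]
and similarly for $g$ and $b$.

\medskip
\noindent(H2): For a.e.\ $(t,s)$, the maps $f[t,s;\cdot,\cdot]$ and $g[s;\cdot,\cdot]$ are differentiable at $(0,0)$. Their partial derivatives there are denoted by $f_y(t,s)$, $f_{y_h}(t,s)$, $g_y(s)$, $g_{y_h}(s)$. Further, there is a triple $(L,M,G)$ satisfying \eqref{gauge} with the following property. For each $\tau\in(0,T)$ there is $\varepsilon_\tau>0$ such that, for a.e.\ $(t,s)$,
\begin{equation}\label{calm}
\begin{aligned}
|f[t,s;\xi,\zeta]-f[t,s;0,0]|&\le L(s)|\xi|+M(s)|\zeta|,\\
|g[s;\xi,\zeta]-g[s;0,0]|&\le G(s)|\xi|+G(s-h)|\zeta|
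\end{aligned}
\end{equation}
whenever $|\xi|\le\varepsilon_\tau w_\tau(s)$ and $|\zeta|\le\varepsilon_\tau w_\tau(s-h)$.

\medskip
For $s<h$ only $\zeta=0$ occurs in \eqref{calm}. Global Lipschitz bounds in the state are a special case of \eqref{calm}.

\begin{theorem}\label{main}
Let $(y^*,u^*)$ be an optimal pair of Problem (P), and let (H1) and (H2) hold. Then there are $\lambda\in\R^{l+1}\setminus\{0\}$ and a function $\psi$, integrable on $[\tau,T]$ for every $\tau>0$, with the following properties. We have $\lambda_i\ge0$ for $0\le i\le l_1$ and $\lambda_i\varphi_i(J^*)=0$ for $1\le i\le l_1$. With $\nu=\varphi'(J^*)^\top\lambda$, the adjoint equation
\begin{equation}\label{adj}
\begin{aligned}
\psi(s)={}&-g_y(s)^\top\nu+\int_s^Tk(t-s)f_y(t,s)^\top\psi(t)\,dt\\
&+1_{(0,T-h)}(s)\Big[-g_{y_h}(s+h)^\top\nu+\int_{s+h}^Tk(t-s-h)f_{y_h}(t,s+h)^\top\psi(t)\,dt\Big]
\end{aligned}
\end{equation}
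holds a.e. The function
\[
H(s,v)=\int_s^Tk(t-s)\psi(t)^\top f[t,s;0,0,v]\,dt-\nu^\top g[s;0,0,v]
\]
satisfies the maximum condition
\begin{equation}\label{max}
H(s,u^*(s))=\max_{v\in U}H(s,v),\qquad\text{a.e. }s\in[0,T].
\end{equation}
For the unconstrained problem one can take $\nu=1$.
\end{theorem}

\begin{proof}
The comparison pairs constructed below satisfy $J\to J^*$. Hence inactive inequality constraints can be discarded and given the multiplier zero. After subtracting a constant from $\varphi_0$, we may assume that $\varphi(J^*)=0$. The proof has four steps. In the first three, $\tau\in(0,T)$ is fixed and $w=w_\tau$.

\medskip
\textbf{Step 1.} \textbf{\textit{The variational equation.}} Define $c(s)=g_y(s)+1_{(0,T-h)}(s)g_{y_h}(s+h)$ and
\[
\cA Z(t)=\int_0^tk(t-s)\big[f_y(t,s)Z(s)+f_{y_h}(t,s)Z(s-h)\big]\,ds .
\]
Each gauge is at least $1$ after its initial time, so \eqref{calm} gives $|c|\le2G$ and $|\cA Z|\le KB|Z|$. The function $(KB)^jw$ is a tail of the a.e.\ convergent series for $w$, and so tends to zero a.e. Consequently, if $|\rho|\le C1_{[\tau,T]}$, the equation
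\begin{equation}\label{var}
Y=\cA Y+\rho
\end{equation}
has exactly one solution that is bounded by a multiple of $w$, namely $Y=\sum_j\cA^j\rho$.

For $v\in U$ put
\[
\beta_v(s)=\max\big\{b[s;\xi,\zeta,v]+b[s;\xi,\zeta]:\ |\xi|\le w(s),\ |\zeta|\le w(s-h)\big\}.
\]
This function is measurable and finite a.e. Call $(F,v)$ an \emph{elementary variation} if $F\subset[\tau,T]$ is measurable and $\beta_v$ is bounded on $F$. To such a variation we attach
\[
\widehat f(t,s)=1_F(s)\big(f[t,s;0,0,v]-f[t,s;0,0]\big),\qquad
\widehat g(s)=1_F(s)\big(g[s;0,0,v]-g[s;0,0]\big),
\]
the function $\rho(t)=\int_0^tk(t-s)\widehat f(t,s)\,ds$, the solution $Y$ of \eqref{var}, and the vector
\[
z(F,v)=\int_0^T(cY+\widehat g)\,ds\in\R^d .
\]

\medskip
\textbf{Step 2.} \textbf{\textit{Spike variations.}} Fix $\Lambda>0$ and elementary variations $(F_i,v_i)$, $1\le i\le N$. Mark the attached objects by the index $i$, and choose $\beta>0$ with $\beta_{v_i}\le\beta$ on $F_i$ for all $i$. For $\theta\in[0,\Lambda]^N$, $0<\delta<1/(N\Lambda)$ and an integer $j\ge\delta^{-1/\alpha}$, let
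\[
D_i(\theta_i)=\Big\{s\in[0,T]:\ js-\lfloor js\rfloor\in\Big[\frac{i-1}N,\frac{i-1}N+\delta\theta_i\Big)\Big\},\qquad D=[\tau,T]\cap\bigcup_{i=1}^ND_i(\Lambda).
\]
The sets $F_i\cap D_i(\theta_i)$ are disjoint subsets of $D$. Let $u^{\delta,\theta}\in\mathcal U$ equal $v_i$ on the $i$-th of them and $u^*$ elsewhere. Every interval of length $1/j$ meets $D$ in a set of measure at most $N\Lambda\delta/j$. Since $k$ decreases,
\begin{equation}\label{KD}
K1_D\le\Big(\int_0^{1/j}k+N\Lambda\delta\int_0^Tk\Big)1_{[\tau,T]}\le C_0\delta1_{[\tau,T]},\qquad C_0=\frac{1+N\Lambda T^\alpha}{\Gamma(\alpha+1)} .
\end{equation}

Put $C_1=\beta C_0$ and $\cZ=\{Z\in L^1_G:|Z|\le C_1w\}$. This set is closed and convex. For $\delta C_1\le1\wedge\varepsilon_\tau$ and $Z\in\cZ$, define
\begin{align*}
\cT_\delta(\theta,Z)(t)&=\frac1\delta\int_0^tk(t-s)\big(f[t,s;\delta Z(s),\delta Z(s-h),u^{\delta,\theta}(s)]-f[t,s;0,0]\big)\,ds,\\
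\cJ_\delta(\theta,Z)&=\frac1\delta\int_0^T\big(g[s;\delta Z(s),\delta Z(s-h),u^{\delta,\theta}(s)]-g[s;0,0]\big)\,ds .
\end{align*}
Add and subtract $f[t,s;\delta Z(s),\delta Z(s-h)]$. By \eqref{calm} and \eqref{KD},
\[
|\cT_\delta(\theta,Z)|\le KB|Z|+\beta\delta^{-1}K1_D\le C_1(KBw+1_{[\tau,T]})=C_1w .
\]
So $\cT_\delta$ takes values in $\cZ$. Also
\begin{equation}\label{dom}
\iint_\Delta G(t)k(t-s)\big(Bw(s)+1_{[\tau,T]}(s)\big)\,ds\,dt\le C\int_0^TGw\,dt<\infty .
\end{equation}
Apply Lemma \ref{compact} with $q=\big(Z/w,\,Z_h/w_h,\,(1_{D_i(\theta_i)})_{i\le N}\big)$, where $0/0=0$. The required majorant is supplied by \eqref{dom}. Thus $\cT_\delta$ is continuous on $[0,\Lambda]^N\times\cZ$ and has relatively compact range. The integrand of $\cJ_\delta$ is bounded by a multiple of $Gw+(Gw)_h+1$, so $\cJ_\delta$ is continuous too. If $Z=\cT_\delta(\theta,Z)$, then $(y^*+\delta Z,u^{\delta,\theta})$ is admissible and
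\begin{equation}\label{Jd}
J(y^*+\delta Z,u^{\delta,\theta})=J^*+\delta\cJ_\delta(\theta,Z).
\end{equation}

We claim that $j=j(\delta)$ can be chosen so that, uniformly in $(\theta,Z)$ as $\delta\to0$,
\begin{equation}\label{lin}
\Big\|\cT_\delta(\theta,Z)-\cA Z-\sum_i\theta_i\rho_i\Big\|_G\to0,\qquad
\cJ_\delta(\theta,Z)-\int_0^T\Big(cZ+\sum_i\theta_i\widehat g_i\Big)ds\to0 .
\end{equation}
With maxima taken over $|\xi|\le C_1w(s)$ and $|\zeta|\le C_1w(s-h)$, let
\begin{align*}
\omega_\delta(t,s)&=\max\big|\delta^{-1}\big(f[t,s;\delta\xi,\delta\zeta]-f[t,s;0,0]\big)-f_y(t,s)\xi-f_{y_h}(t,s)\zeta\big|,\\
\mu_\delta(t,s)&=\sum_i1_{F_i}(s)\max\big|f[t,s;\delta\xi,\delta\zeta,v_i]-f[t,s;\delta\xi,\delta\zeta]-\widehat f_i(t,s)\big| .
\end{align*}
Both functions are independent of $j$ and tend to zero a.e.\ as $\delta\to0$. They satisfy $\omega_\delta\le2C_1Bw(s)$ and $\mu_\delta\le2N\beta1_{[\tau,T]}(s)$. By \eqref{dom} and dominated convergence,
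\begin{equation}\label{om}
\iint_\Delta G(t)k(t-s)(\omega_\delta+\mu_\delta)\,ds\,dt\to0 .
\end{equation}
The norm in \eqref{lin} is at most
\begin{equation}\label{err}
\iint_\Delta G(t)k(t-s)\Big(\omega_\delta+\frac{1_D(s)}\delta\mu_\delta\Big)ds\,dt
+\sum_i\int_0^TG(t)\Big|\int_0^t\Big(\frac{1_{D_i(\theta_i)}(s)}\delta-\theta_i\Big)k(t-s)\widehat f_i(t,s)\,ds\Big|\,dt .
\end{equation}
Keep $\delta$ fixed and let $j\to\infty$. The function $1_{D_i(\theta_i)}-\delta\theta_i$ is bounded by $1$, and its integral over any subinterval of $[0,T]$ is at most $1/j$ in modulus. It therefore tends to zero weakly$^*$ in $L^\infty$, even if $\theta_i$ varies with $j$. Hence the first term of \eqref{err} tends to $\iint_\Delta G(t)k(t-s)(\omega_\delta+N\Lambda\mu_\delta)\,ds\,dt$. The second tends to zero uniformly in $\theta$, by dominated convergence in $t$.

The same estimates apply to $\cJ_\delta$, with the kernel and the integration in $t$ omitted and with $Gw+(Gw)_h$ in place of $Bw$. Here we use $\int_0^T(g_yZ+g_{y_h}Z_h)\,ds=\int_0^TcZ\,ds$. Choose $j(\delta)$ so large that all these terms are within $\delta$ of their limits. Then \eqref{om} and its analogue for $g$ give \eqref{lin}.

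\medskip
\textbf{Step 3.} \textbf{\textit{A variational inequality.}} Let $e_0,\dots,e_l$ be the standard basis of $\R^{l+1}$. Let $\mathcal C$ be the convex cone generated by $e_0,\dots,e_{l_1}$ and all the vectors $\varphi'(J^*)z(F,v)$. We show that $\mathcal C\ne\R^{l+1}$.

Suppose otherwise, and write each of $\pm e_0,\dots,\pm e_l$ as a finite nonnegative combination of generators. Splitting the coordinates of $x$ into positive and negative parts, we obtain elementary variations $(F_i,v_i)$, $1\le i\le N$, and continuous maps $\theta,\sigma$ on $\Omega=\{x\in\R^{l+1}:|x|\le2\}$ such that
\[
x=\sum_i\theta_i(x)\varphi'(J^*)z_i+\sigma(x).
\]
Here $\theta(x)\in[0,\Lambda]^N$ for some $\Lambda$, and $\sigma(x)$ is a nonnegative combination of $e_0,\dots,e_{l_1}$. Let $\pi$ be the projection onto $\Omega$, and put
\[
E_\delta(x,Z)=x-\sigma(x)-e_0-\delta^{-1}\varphi\big(J^*+\delta\cJ_\delta(\theta(x),Z)\big).
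\]
By Step 2 and Schauder's theorem, the map $(x,Z)\mapsto\big(\pi E_\delta(x,Z),\cT_\delta(\theta(x),Z)\big)$ has a fixed point $(x_\delta,Z_\delta)\in\Omega\times\cZ$.

Along a sequence $\delta\to0$ we have $x_\delta\to x$ and $Z_\delta/w\to Z/w$ weakly$^*$ in $L^\infty(\tau,T)$, for some $Z\in\cZ$. Then $\cA Z_\delta(t)\to\cA Z(t)$ for a.e.\ $t$, because $KBw(t)<\infty$. By domination the convergence also holds in $L^1_G$. By \eqref{lin}, $Z_\delta$ converges in $L^1_G$ to $\cA Z+\sum_i\theta_i(x)\rho_i$, and this limit must be $Z$. Uniqueness in \eqref{var} gives $Z=\sum_i\theta_i(x)Y_i$. Using \eqref{lin} again, we find
\[
\cJ_\delta(\theta(x_\delta),Z_\delta)\to\sum_i\theta_i(x)z_i,\qquad\text{and hence}\qquad E_\delta(x_\delta,Z_\delta)\to-e_0 .
\]
The point $-e_0$ is interior to $\Omega$. So $x_\delta=E_\delta(x_\delta,Z_\delta)$ for small $\delta$ in the sequence. By \eqref{Jd}, this means
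\[
\varphi\big(J(y^*+\delta Z_\delta,u^{\delta,\theta(x_\delta)})\big)=-\delta\big(e_0+\sigma(x_\delta)\big).
\]
This pair satisfies all constraints and has a smaller cost, which is a contradiction.

A convex cone other than $\R^{l+1}$ lies in a closed half-space through the origin. So there is a unit vector $\lambda^\tau$, with $\lambda_i^\tau\ge0$ for $i\le l_1$, such that
\begin{equation}\label{vi}
(\lambda^\tau)^\top\varphi'(J^*)z(F,v)\ge0\qquad\text{for every elementary variation }(F,v).
\end{equation}

\medskip
\textbf{Step 4.} \textbf{\textit{Duality.}} Write \eqref{adj} as $\psi=-c^\top\nu+\cA^*\psi$. Put
\[
B^*x(s)=L(s)x(s)+M(s+h)x(s+h),\qquad\Theta=\sum_{j\ge0}(B^*K^*)^jG .
\]
By Tonelli's theorem, $\int_\tau^T\Theta\,ds=\int_0^TGw_\tau\,dt<\infty$ for all $\tau>0$. We have $|\cA^*x|\le B^*K^*|x|$ and $B^*K^*\Theta\le\Theta$. Hence, for every $\nu\in\R^d$, the series
\[
\psi^\nu=-\sum_{j\ge0}(\cA^*)^jc^\top\nu
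\]
converges a.e., solves \eqref{adj} and satisfies $|\psi^\nu|\le2|\nu|\Theta$. Let $H^\nu$ be the corresponding function $H$. It is linear in $\nu$ and does not depend on $\tau$. For an elementary variation, Fubini's theorem gives
\[
\int_0^T\nu^\top cY\,ds=\sum_{j\ge0}\int_0^T\big((\cA^*)^jc^\top\nu\big)^\top\rho\,dt
=-\iint_\Delta k(t-s)\psi^\nu(t)^\top\widehat f(t,s)\,ds\,dt .
\]
All sums and integrals converge absolutely, since $\int_0^tk(t-s)|\widehat f(t,s)|\,ds\le C1_{[\tau,T]}(t)$. Thus
\[
\nu^\top z(F,v)=\int_F\big[H^\nu(s,u^*(s))-H^\nu(s,v)\big]\,ds .
\]
Take $\nu=\varphi'(J^*)^\top\lambda^\tau$. In \eqref{vi}, $F$ can be any measurable subset of $[\tau,T]\cap\{\beta_v\le\kappa\}$, for any $\kappa$. So for each $v$ we have $H^\nu(s,v)\le H^\nu(s,u^*(s))$ a.e.\ on $[\tau,T]$.

Let $\tau\to0$ along a sequence for which $\lambda^\tau$ converges to a unit vector $\lambda$. By linearity, the inequality holds with $\nu=\varphi'(J^*)^\top\lambda$ for a.e.\ $s\in[0,T]$ and all $v$ in a countable dense subset of $U$. For a.e.\ $s$ we have $K^*\Theta(s)<\infty$, and then $H^\nu(s,\cdot)$ is continuous by (H1) and dominated convergence. This proves \eqref{max}. If $l=0$, then $\lambda_0=1$.
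\end{proof}

\begin{remark}\label{rlocal}
The proof compares $(y^*,u^*)$ only with pairs such that $|y-y^*|\le w_\tau$ for some $\tau$. So the states in Problem (P) may be restricted to any space $L^p$ that contains $y^*$ and the gauges.
\end{remark}

\subsection{Maximum principle for the fractional differential equation, and its converse}

As usual, \eqref{cap} is understood as the integral equation $y=I^\alpha_{0+}f(\cdot,y,y_h,u)$. This is \eqref{vol} with $\eta=0$ and a generator independent of the outer time variable. We omit that variable from the notation.

\begin{theorem}\label{caputo}
Let $(y^*,u^*)$ be an optimal pair of Problem (P) for equation \eqref{cap}, and let (H1) and (H2) hold. Then there are $\lambda$ and $\nu$ as in Theorem \ref{main} and a solution $p$ of
\begin{equation}\label{adjc}
\begin{cases}
D^\alpha_{T-}p(t)=f_y(t)^\top p(t)-g_y(t)^\top\nu+1_{(0,T-h)}(t)\big[f_{y_h}(t+h)^\top p(t+h)-g_{y_h}(t+h)^\top\nu\big],\\
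(I^{1-\alpha}_{T-}p)(T)=0,
\end{cases}
\end{equation}
such that, for a.e.\ $t$, the point $u^*(t)$ maximizes over $U$ the function
\[
v\mapsto p(t)^\top f(t,y^*(t),y^*(t-h),v)-\nu^\top g(t,y^*(t),y^*(t-h),v).
\]
Here a solution means that $I^{1-\alpha}_{T-}p$ is absolutely continuous on every $[\tau,T]$, $\tau>0$, and that the equation holds a.e.
\end{theorem}

\begin{proof}
Take $\psi$ from Theorem \ref{main} and put $p=K^*\psi$. Then $I^{1-\alpha}_{T-}p(t)=\int_t^T\psi\,ds$, so $D^\alpha_{T-}p=\psi$. Now \eqref{adj} and \eqref{max} are the stated assertions.
\end{proof}

\begin{remark}\label{rsource}
Step 4 gives $|p|\le2|\nu|K^*\Theta=2|\nu|\sum_j(K^*B^*)^jK^*G$. Hence
\begin{equation}\label{pbound}
|p(t)|\le2|\nu|K^*\Theta(t)\le2|\nu|\,\|K^*G\|_\infty\,\widetilde w_0(T-t),
\end{equation}
where $\widetilde w_0$ is the gauge of the time-reversed pair $(L(T-\cdot),M(T+h-\cdot))$.

In the setting of \cite{GAM}, $L=M\in L^{\frac1\alpha+}$ and $G$ is constant. (We read the bound on $g_y$ and $g_{y_h}$ in \cite{GAM} as holding at all states.) By \eqref{steps} and Lemma \ref{gron}(iii), $w_0$ and $\widetilde w_0$ are then bounded. So (H2) holds and $|\psi|\le C(1+L+L(\cdot+h))$. It follows that $p$ is continuous and $p(T)=0$, and $D^\alpha_{T-}p$ is also the right Caputo derivative of $p$. We thus recover Theorems 3.1 and 3.2 of \cite{GAM}. In the adjoint equation (3.26) of that paper the term $g_{y_h}$ should be shifted by $h$, as it is in \eqref{adj}.
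\end{remark}

We now show that nothing weaker than \eqref{gauge} can be assumed about $(L,M,G)$. In the example below, both the state equation and the adjoint equation are uniquely solvable. It is the maximum condition that fails.

\begin{theorem}\label{converse}
Suppose that $(L,M,G)$ violates \eqref{gauge} at some $\tau\in(0,T)$. Let $n=1$ and $U=[0,1]$, and allow all measurable controls. There are bounded functions $f(s,y,y_h,u)$ and $g(s,y,u)$, measurable in $s$, of class $C^1$ in the other variables and affine in $u$, with
\[
|f_y|\le L(s),\qquad|f_{y_h}|\le M(s),\qquad|g_y|\le G(s)\qquad\text{everywhere},
\]
such that the unconstrained problem for \eqref{cap} has the following properties.
\begin{enumerate}
\item[(i)] Every control has exactly one state, and this state is continuous.
\item[(ii)] The control $u^*=0$ is the only optimal control.
\item[(iii)] The only solution of \eqref{adjc} is $p=0$, and the maximum condition fails on all of $(0,\tau)$.
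\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1.} \textbf{\textit{The data.}} By Lemma \ref{local} there are sets $A_i$, $i\ge1$, with $|A_i|\le2^{-i}$ and $\int_{A_i}Gw^{A_i}\,dt>1$. After removing a null set, each $s$ lies in only finitely many $A_i$. For $V\in\{L,M,G\}$ put
\[
V_i=(1-1/\kappa_i)(V\wedge\kappa_i)1_{A_i},
\]
and let $w^i$ be the gauge of $(L_i,M_i)$ at $\tau$. By monotone convergence we can choose $2\le\kappa_1\le\kappa_2\le\cdots$ so that
\begin{equation}\label{one}
\int_0^TG_iw^i\,dt\ge1 .
\end{equation}
There are constants $C_i$ with $1\le w^i\le C_i$ on $[\tau,T]$. Let $W_i$ be the supremum of the gauge at $0$ of the constant pair $(\kappa_i,\kappa_i)$. The numbers $W_i$ are finite and nondecreasing. Put $\varepsilon_1=Tk(T)$, and choose positive numbers $\varepsilon_1>\varepsilon_2>\cdots$ with
\[
2\kappa_iC_i\varepsilon_i\le2^{-i}/W_i\qquad(i\ge2).
\]
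Let $\chi_i:\R\to[0,1]$ be continuous, equal to $1$ on $[\varepsilon_{i+1}/\kappa_i,C_i\varepsilon_i]$, and compactly supported in $(0,2C_i\varepsilon_i)$. Define
\[
\Phi_V(s,y)=\int_0^y\max_{i\ge1}\big[(V(s)\wedge\kappa_i)1_{A_i}(s)\chi_i(x)\big]\,dx .
\]
For fixed $s$, the maximum involves finitely many nonzero functions. So $\Phi_V(s,\cdot)$ is $C^1$, its derivative lies in $[0,V(s)]$, and it vanishes on a neighbourhood of $(-\infty,0]$. Also $0\le\Phi_V\le\sum_i2\kappa_iC_i\varepsilon_i<\infty$. For every $i$,
\begin{align}
\Phi_V(s,y)&\ge V_i(s)\,y&&\text{if }y=0\text{ or }\varepsilon_{i+1}\le y\le C_i\varepsilon_i,\label{low}\\
|\Phi_V(s,y)-\Phi_V(s,y')|&\le\kappa_i|y-y'|+2^{-i}/W_i&&\text{for all }y,y'.\label{mod}
\end{align}
For \eqref{low}, integrate the $i$-th function over $[\varepsilon_{i+1}/\kappa_i,y]$. For \eqref{mod}, estimate the indices up to $i$ and those beyond $i$ separately. Finally set
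\begin{align*}
f(s,y,y_h,u)&=\Phi_L(s,y)+\Phi_M(s,y_h)+1_{[0,\tau)}(s)\,u,\\
g(s,y,u)&=\Phi_G(s,y)+\big(1_{[\tau,T]}(s)-\tfrac12k(T)1_{[0,\tau)}(s)\big)u .
\end{align*}

\textbf{Step 2.} \textbf{\textit{The states.}} Since $f$ is bounded, every state is continuous. Let $y,y'$ be two states for the same control. By \eqref{mod} and \eqref{comp}, $|y-y'|\le2^{1-i}T^\alpha/\Gamma(\alpha+1)$ for every $i$. Hence $y=y'$.

Given a control $u$, put $\varepsilon=k(T)\int_0^\tau u\,ds\in[0,\varepsilon_1]$. If $\varepsilon=0$, the state is $y=0$. Otherwise choose $i$ with $\varepsilon_{i+1}<\varepsilon\le\varepsilon_i$, and let $y^0=\varepsilon w^i$. We have $K(1_{[0,\tau)}u)\ge\varepsilon1_{[\tau,T]}$, so \eqref{low} gives
\[
y^0=\varepsilon1_{[\tau,T]}+K(L_iy^0+M_iy^0_h)\le Kf(\cdot,y^0,y^0_h,u).
\]
The map $y\mapsto Kf(\cdot,y,y_h,u)$ is order preserving and has bounded range. Its iterates starting from $y^0$ therefore increase to a state $y\ge\varepsilon w^i$. This proves (i).

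\textbf{Step 3.} \textbf{\textit{Optimality.}} By \eqref{low} and \eqref{one}, $\int_0^T\Phi_G(s,y(s))\,ds\ge\varepsilon$. Hence
\[
J(y,u)\ge\frac\varepsilon2+\int_\tau^Tu\,ds ,
\]
which is positive unless $u=0$ a.e. Since $J(0,0)=0$, this proves (ii). The derivatives $f_y,f_{y_h},g_y$ vanish along $y^*=0$. So \eqref{adjc} forces $I^{1-\alpha}_{T-}p=0$, and hence $p=0$. On $(0,\tau)$ the function to be maximized is $\frac12\nu k(T)v$ with $\nu>0$. Its only maximum point is $v=1$, whereas $u^*=0$.
\end{proof}

\subsection{Explicit integrability conditions}

By Theorems \ref{main} and \ref{converse}, it remains to decide when \eqref{gauge} holds. Recall $m$ and $q_m$ from \eqref{qm}, and note that
\[
mh<T\le(m+1)h,\qquad\frac1{q_m}=\alpha+\frac{1-\alpha}m .
\]

\begin{theorem}\label{explicit}
The gauge condition holds in each of the following cases.
\begin{enumerate}
\item[(i)] $L\in\X$, $M\in L^q$ with $q>q_m$, and $G\in L^r$ with $1/r+m(1/q-\alpha)^+<1$. Bounded $G$ is always allowed.
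\item[(ii)] $L\in L^{\frac1\alpha+}$, $M\in L^{q_m,m}$, and $G$ is bounded.
\end{enumerate}
These classes are optimal in the following sense.
\begin{enumerate}
\item[(iii)] If $L\notin\X$, then $(c\widetilde L,0,1)$ violates \eqref{gauge} for some $c>0$ and some $\widetilde L$ equimeasurable with $L$.
\item[(iv)] If $M\notin L^{q_m,m}$, then $(0,\widetilde M,1)$ violates \eqref{gauge} for some $\widetilde M$ equimeasurable with $M$.
\item[(v)] There are $L\in L^{1/\alpha}$ and $M\in L^{q_m}$ such that $(L,M,1)$ violates \eqref{gauge}.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $q\ge1/\alpha$, replace $q$ by a number slightly below $1/\alpha$; the hypotheses remain true. Put $\gamma=1/q-\alpha>0$. The inequality $q>q_m$ says that $m\gamma+\alpha<1$. We claim that $x_i=(R\cM)^i(1+RL)$ lies in $L^b$ whenever $1\ge1/b>i\gamma$, for $0\le i\le m$.

For $i=0$ this follows from Lemma \ref{gron}(ii), because $L\in L^a$ for all $a<1/\alpha$. If it holds for $i-1$, then $\cM x_{i-1}\in L^a$ whenever $1\ge1/a>i\gamma+\alpha$. This range contains exponents $a>1$, so Lemma \ref{gron}(ii) gives the claim for $i$. By \eqref{steps}, $w_0\in L^b$ whenever $1\ge1/b>m\gamma$. H\"older's inequality now gives $Gw_0\in L^1$. For later use, note that the argument also shows
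\begin{equation}\label{allb}
L,M\in\X\quad\Longrightarrow\quad w_0\in L^b\ \text{ for all }b<\infty .
\end{equation}

(ii) The function $KL$ is bounded. By \eqref{steps} and Lemma \ref{gron}(iii), $w_0\le C\sum_{i=0}^m(K\cM)^i1$. Put $1/a_i=\alpha+i(1-\alpha)/m$. Then $a_1=q_m$, $a_m=1$, and $1<a_i<1/\alpha$ for $1\le i<m$. Induction with Lemma \ref{oneil} gives
\[
\cM(K\cM)^{i-1}1\in L^{a_i,m/i},\qquad1\le i\le m .
\]
All these spaces are contained in $L^1$, the last being $L^{1,1}=L^1$. Since $K$ preserves $L^1$, we get $w_0\in L^1$.

(iii) Let $\tau=T/2$, and let $a\ge0$ be bounded and nondecreasing on $[\tau,T)$. Put $v(t)=\exp\int_\tau^ta\,ds$ for $t\ge\tau$, and $v=1$ on $(-\infty,\tau)$. For $t>\tau$ and $x>0$ we have $v(t-x)\ge v(t)e^{-a(t)x}$. Integration by parts in the Caputo derivative of the Lipschitz function $v$ gives
\[
{}^CD^\alpha v(t)=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty\frac{v(t)-v(t-x)}{x^{1+\alpha}}\,dx
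\le\frac{\alpha\,v(t)}{\Gamma(1-\alpha)}\int_0^\infty\frac{1-e^{-a(t)x}}{x^{1+\alpha}}\,dx=a(t)^\alpha v(t).
\]
Also ${}^CD^\alpha v=0$ before $\tau$, and $v=1+K({}^CD^\alpha v)$. By \eqref{comp}, the gauge of $(a^\alpha,0)$ at $\tau$ is at least $v$ on $[\tau,T]$.

Now take $\widetilde L(s)=L^\downarrow(T-s)$, which is nondecreasing and finite on $[0,T)$. Since $L\notin\X$, there are $c_0>0$ and $\kappa_j\to\infty$ with $\int_0^T(\widetilde L\wedge\kappa_j)^{1/\alpha}ds\ge c_0\log\kappa_j$. For large $j$ and $T-\kappa_j^{-1/\alpha}<t<T$,
\[
\int_\tau^t(\widetilde L\wedge\kappa_j)^{1/\alpha}\,ds\ge c_0\log\kappa_j-1-\tau\widetilde L(\tau)^{1/\alpha}.
\]
Apply the previous paragraph with $a=\big(c(\widetilde L\wedge\kappa_j)\big)^{1/\alpha}$. The gauge of $(c\widetilde L,0)$ then satisfies
\[
\int_0^Tw_\tau\,dt\ge C\kappa_j^{\,c_0c^{1/\alpha}-1/\alpha},
\]
with $C>0$ independent of $j$. The right side tends to infinity if $c_0c^{1/\alpha}>1/\alpha$.

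For (iv) and (v), choose $t_0>0$ and $0<\ell<\min\{h,t_0/2,e^{-2q_m}\}$ with $t_0+mh+\ell<T$, and put $\tau=t_0/2$. Let $\mu,\omega\ge0$ be nonincreasing on $(0,\ell)$. Suppose that, for $0<x<\ell$,
\begin{equation}\label{chain}
M(t_0+ih+x)=\mu(x)\quad(1\le i\le m),\qquad w_\tau(t_0+x)\ge\omega(x).
\end{equation}
From $w_\tau\ge K\cM w_\tau$ we obtain, by induction on $i\le m-1$,
\[
w_\tau(t_0+ih+x)\ge\omega(x)\mu(x)^i\frac{x^{i\alpha}}{\Gamma(i\alpha+1)} .
\]
One more application shows that $w_\tau=\infty$ on $(t_0+mh+\ell,T)$, provided that
\begin{equation}\label{div}
\int_0^\ell\omega(x)\mu(x)^mx^{(m-1)\alpha}\,dx=\infty .
\end{equation}

(iv) Take $\omega=1$ and $\mu(x)=M^\downarrow(mx)$. Define $\widetilde M$ on the $m$ intervals as in \eqref{chain}. On the rest of $[0,T]$, which has measure $T-m\ell$, arrange the values that $M^\downarrow$ takes on $(m\ell,T)$. Then $\widetilde M$ is equimeasurable with $M$. Since $(m-1)\alpha=m/q_m-1$, the hypothesis $M\notin L^{q_m,m}$ gives \eqref{div}.

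(v) Fix $\gamma\in(\alpha,1)$. Let $L(t_0-x)=x^{-\alpha}|\log x|^{-\gamma}$ for $0<x<\ell$, and $L=0$ elsewhere. Then $L\in L^{1/\alpha}$. For $0<|t-t_0|<\ell$,
\[
w_\tau(t)\ge1+\int_{|t-t_0|}^\ell k(2x)L(t_0-x)w_\tau(t_0-x)\,dx
=1+C\int_{|t-t_0|}^\ell\frac{w_\tau(t_0-x)}{x|\log x|^\gamma}\,dx .
\]
By induction, $w_\tau(t)\ge c_j\big|\log|t-t_0|\big|^{j(1-\gamma)}$ on this set for every $j$, with $c_j>0$. So we may take for $\omega(x)$ a positive multiple of $|\log x|^{2m}$. The function $\mu(x)=x^{-1/q_m}|\log x|^{-2}$ is nonincreasing on $(0,\ell)$. Define $M$ by \eqref{chain} and by zero elsewhere. Then $M\in L^{q_m}$, and the integrand in \eqref{div} is a positive multiple of $1/x$.
\end{proof}

\begin{corollary}\label{lebesgue}
Let $a,q\in[1,\infty]$. Consider all problems (P) satisfying (H1) in which $f$ and $g$ are $C^1$ in $(y,y_h)$, the derivatives $g_y,g_{y_h}$ are bounded, and $|f_y|\le L(s)$, $|f_{y_h}|\le M(s)$ for some $L\in L^a$, $M\in L^q$. The maximum principle holds for every optimal pair of every such problem if and only if
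\[
a\ge1/\alpha,\qquad q\ge q_m,\qquad(a,q)\ne(1/\alpha,q_m).
\]
The same is true if only Caputo equations are considered.
\end{corollary}

\begin{proof}
Since $q_m\le m$, we have $L^{q_m}\subset L^{q_m,m}$. Sufficiency therefore follows from Theorem \ref{explicit}(i), (ii) and Theorem \ref{main}. If $a<1/\alpha$ and $\alpha<\gamma<1/a$, then $s^{-\gamma}\in L^a\setminus\X$. If $q<q_m$, then $s^{-1/q_m}\in L^q\setminus L^{q_m,m}$. Necessity now follows from Theorem \ref{explicit}(iii)--(v) and Theorem \ref{converse}.
\end{proof}

Since \eqref{calm} is needed only in a tube, superlinear generators are covered even when $y^*$ is unbounded.

\begin{corollary}\label{growth}
Let (H1) hold and let $(y^*,u^*)$ be optimal for Problem (P). Suppose that, for $u=u^*(s)$, the maps $f$ and $g$ are $C^1$ in $(y,y_h)$ and satisfy
\[
|f_y|+|f_{y_h}|\le L_1(s)+C(|y|+|y_h|)^{\sigma},\qquad|g_y|+|g_{y_h}|\le G_1(s)+C(|y|+|y_h|)^{\sigma'}
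\]
at all states, with $\sigma,\sigma'>0$ and $L_1,G_1\ge0$. If $L_1+|y^*|^\sigma\in\X$ and $G_1+|y^*|^{\sigma'}\in L^{1+}$, then (H2) holds, and so does the conclusion of Theorem \ref{main}.
\end{corollary}

\begin{proof}
For $0<\varepsilon\le1$ and a function $x\ge0$, consider the tube $|\xi|\le\varepsilon x(s)$, $|\zeta|\le\varepsilon x(s-h)$. In it the derivatives of $f$ and $g$ are bounded, respectively, by
\[
L=L_2+C'\varepsilon^\sigma(x+x_h)^\sigma,\qquad G_3=G_2+C'(x+x_h)^{\sigma'} .
\]
Here $L_2\in\X$ and $G_2\in L^r$ for some $r>1$, and $L_2,G_2,C'$ do not depend on $x$ or $\varepsilon$. Fix a finite $b>\max\{(\sigma+1)/\alpha,\ r\sigma',\ r/(r-1)\}$, taking $r$ finite.

Let $\overline B$ and $\overline w$ be the operator $B$ and the gauge at $0$ of $(L_2,L_2)$, and put $\overline R=\sum_j(K\overline B)^jK$. By \eqref{allb}, $\overline w\in L^b$. For this pair, Lemma \ref{gron}(ii) shows that $R$ maps $L^{b/(\sigma+1)}$ boundedly into every $L^{b_1}$ with $b_1<\infty$. It also shows that $R\cM:L^{b_1}\to L^{b_2}$ is bounded for $1/(1-\alpha)<b_2<b_1<\infty$. By \eqref{steps}, $\overline R:L^{b/(\sigma+1)}\to L^b$ is bounded. Hence, for small $\varepsilon$, the order preserving map
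\[
x\mapsto\overline w+C'\varepsilon^\sigma\overline R\big((x+x_h)^{\sigma+1}\big)
\]
preserves $\{x\ge0:\|x\|_b\le2\|\overline w\|_b\}$. Its iterates starting from $\overline w$ increase to a fixed point $x\in L^b$.

With this $x$ and $M=L$, the fixed point equation gives $x=1+KBx$. So $w_\tau\le x$ for every $\tau$. Thus \eqref{calm} holds with $\varepsilon_\tau=\varepsilon$ and $G(s)=1+G_3(s)+G_3(s+h)$. Finally $G\in L^r$ and $x\in L^{r/(r-1)}$, which gives \eqref{gauge}.
\end{proof}

The condition $|y^*|^\sigma\in\X$ holds in particular when $y^*\in L^{\sigma/\alpha}$. For $\alpha=1/3$, say, this allows cubic generators along states in $L^6$, the space into which $K$ maps $L^2$.

\section{Examples}

\begin{example}
Let $\alpha=1/2$ and $U=\R$. Consider the bilinear problem
\[
{}^CD^{1/2}y(t)=1+u(t)y(t)-y(t-h),\qquad y=0\ \text{ on }[-h,0],\qquad J=\frac12\int_0^T(y^2+u^2)\,dt\to\min,
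\]
over $u\in L^2$ and $y\in L^4$. The theorems of \cite{GAM} do not apply. They require controls in $L^p$ with $p>2$ and a Lipschitz bound independent of the control. We show that an optimal control exists and that every optimal control is continuous.

The control $u=0$ has a bounded state, so admissible pairs exist. Along a minimizing sequence, $u_j$ is bounded in $L^2$. Lemma \ref{gron}(i), applied successively on $[0,h],[0,2h],\dots$, bounds $y_j$ in $L^4$. So the right sides of the equations are bounded in $L^{4/3}$. Since $k\in L^{4/3}$, Young's inequality and approximation of $k$ by smooth kernels show that $K:L^{4/3}\to L^2$ is compact. Along a subsequence, $y_j$ converges strongly in $L^2$ and $u_j$ weakly in $L^2$. Then $u_jy_j$ converges weakly in $L^{4/3}$ to the product of the limits. The limit pair is admissible, and it is optimal by lower semicontinuity.

Let $(y^*,u^*)$ be any optimal pair. Take $L=|u^*|\in L^{1/\alpha}$ and $M=1$. By \eqref{allb}, $w_0\in L^b$ for all $b<\infty$. So (H2) holds with $\varepsilon_\tau=1$ and $G=1+|y^*|+w_0\in L^4$. Theorem \ref{caputo} and Remark \ref{rlocal} give
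\[
u^*=py^*,\qquad p=K^*\big(u^*p-p(\cdot+h)-y^*\big).
\]
By \eqref{pbound} and \eqref{allb}, $p\in L^b$ for all $b<\infty$. Then $u^*y^*=p(y^*)^2\in L^a$ for all $a<2$. By Lemma \ref{oneil}, $y^*$ lies in every $L^b$ with $b<\infty$, and hence so does $u^*$. Thus $y^*$ and $p$ are half-order integrals of functions in $L^3$, and are continuous. Therefore $u^*$ agrees a.e.\ with a continuous function.
\end{example}

\begin{example}
Let $t_0\in(0,T)$, $L(s)=c(s-t_0)^{-\alpha}1_{(t_0,T]}(s)$, $M=0$ and $G=1$. Then $KL=c\,\Gamma(1-\alpha)1_{(t_0,T]}$. So for $\tau\le t_0$,
\[
w_\tau=\sum_{j\ge0}\big(c\,\Gamma(1-\alpha)\big)^j\qquad\text{on }(t_0,T].
\]
By Theorems \ref{main} and \ref{converse}, these Lipschitz bounds guarantee the maximum principle for $C^1$ data satisfying (H1) if and only if $c<1/\Gamma(1-\alpha)$.
\end{example}

\begin{example}
Let $\kappa_j=\exp(2^j)$. For all large $j$ choose disjoint sets $E_j\subset[0,T]$ with $|E_j|=j\kappa_j^{-1/\alpha}$, and put $L=\sum_j\kappa_j1_{E_j}$. Since $\kappa_j^{1/\alpha}|\{L\ge\kappa_j\}|\ge j$, the function $L$ does not belong to weak $L^{1/\alpha}$. On the other hand, for $\kappa_j\le\kappa\le\kappa_{j+1}$,
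\[
\int_0^T(L\wedge\kappa)^{1/\alpha}\,dt=O(j^2)=o(\log\kappa).
\]
So $L\in\X$. By Theorem \ref{explicit}(i), the triple $(L,L,1)$ satisfies the gauge condition, wherever the sets $E_j$ are placed.
\end{example}

\end{document}
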